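# Detours in Adaptive Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the state of nature changes, a social learning network may pass through a third hypothesis, which was never true, before it reaches the new one. This work asks whether adaptation removes these *detours*, and whether a good design can keep them short. For small step-size $\delta$, we prove that: *i)* Adaptive Social Learning (ASL) makes the same detours as classic social learning, on a different clock; *ii)* with $H$ hypotheses and $d$-dimensional statistics, a fixed fraction of all changes cause detours of at least $\delta^{-1}(\frac1d\log H-C_d)$ iterations, whatever the likelihoods and the network, and this is optimal up to the constant $C_d$; *iii)* a local confirmation step removes the detours, with no loss in limiting adaptation time or error exponent. The second result rests on a projective packing inequality for disjoint convex sets.

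## I. Introduction

Social learning lets a group of agents identify a state of nature by pooling beliefs formed from private data [3], [4]. Classic strategies react slowly when that state changes. Bordignon, Matta and Sayed addressed this problem with the ASL strategy, which discounts old evidence through a step-size $\delta$ [1].

Their opening example contains a second phenomenon. The weather turns from "*sunny*" to "*rainy*", and the classic algorithm spends about 200 iterations choosing "*cloudy*". Unlike a delay, this error reports an event that never happened.

Is it another symptom of slow adaptation? Suppose that all agents observe unit-variance Gaussian data, with means $0,1,2$ under "*sunny*", "*cloudy*", "*rainy*". Section III gives the following asymptotic times, counted from the change.

| Strategy | Switches to "*cloudy*" | Switches to "*rainy*" |
|---|---|---|
| Classic, after $n$ sunny samples | $n/3$ | $3n$ |
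| ASL | $\delta^{-1}\log(4/3)$ | $\delta^{-1}\log 4$ |

Thus ASL spends 79% of its adaptation time on a hypothesis that never generated any data. We ask how short these detours can be made by choosing the likelihoods and the network.

Earlier analyses describe the error probability and the adaptation time [2], their dependence on the combination weights [5], and the gap from centralized performance [6]. These measures count all wrong decisions alike. False identification after a change is studied in sequential diagnosis [7], where Warner and Fellouris trace it to the use of pre-change data [8]. In classification, a mixture of two classes falling into a third is called manifold intrusion [9]. The closest geometric result is the theorem of Danzer and Grünbaum [10], discussed in Remark 2. To our knowledge, no general lower bound on the length of detours has been given.

This work provides *i)* the exact limiting duration of each detour (Theorem 1); *ii)* a universal lower bound on these durations with a matching construction, which is the main result (Theorem 2); *iii)* a decision rule without detours (Theorem 3). The proofs are in the appendices.

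## II. ASL Strategy

There are $N$ agents and a set $\Theta$ of $H\ge2$ hypotheses. The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, with Perron eigenvector $\pi$. Hence $|[A^m]_{\ell k}-\pi_\ell|\le C\beta^m$ for some $\beta<1$.

Agent $k$ observes $\boldsymbol\xi_{k,i}$ at time $i$. The data are independent over time and may be dependent across agents. Their joint law at time $i$ is determined by the state $\theta$ in force, and has marginals $L_k(\cdot|\theta)$. The ASL recursion of [1] is

$$
\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta)\,L_k^{\delta}(\boldsymbol\xi_{k,i}|\theta),
\qquad
\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^N\boldsymbol\psi_{\ell,i}^{a_{\ell k}}(\theta).
\tag{1}
$$

The classic strategy replaces both $1-\delta$ and $\delta$ by $1$. The decision $\widehat{\boldsymbol\theta}_{k,i}$ maximizes $\boldsymbol\mu_{k,i}$, with ties broken in a fixed order.

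**Assumption 1 (Initialization).** The recursion starts from fixed beliefs with no zero entries. $\square$

**Assumption 2 (Finite divergences).** Every KL divergence $D_k(\theta,\theta')=D_{\rm KL}\big(L_k(\cdot|\theta)\,\|\,L_k(\cdot|\theta')\big)$ is finite. $\square$

**Assumption 3 (Global identifiability).** For all $\theta\ne\theta'$,

$$
D(\theta,\theta')\triangleq\sum_{\ell=1}^N\pi_\ell D_\ell(\theta,\theta')>0. \tag{2}
$$

### A. Change of State

The state is $\theta_0$ for $i\le0$ and $\theta_1\neq\theta_0$ for $i\ge1$. Define vectors in $\mathbb R^H$ by

$$
\boldsymbol\lambda_{k,i}(\theta)=\log\frac{\boldsymbol\mu_{k,i}(\theta_0)}{\boldsymbol\mu_{k,i}(\theta)},
\qquad
\boldsymbol x_{k,i}(\theta)=\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta_0)}{L_k(\boldsymbol\xi_{k,i}|\theta)}.
$$

The decision is a minimizer of $\boldsymbol\lambda_{k,i}$. We take ASL to be in steady state when the change occurs. Starting (1) in the remote past gives

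$$
\boldsymbol\lambda_{k,i}=\delta\sum_{m=0}^\infty\sum_{\ell=1}^N(1-\delta)^m[A^{m+1}]_{\ell k}\,\boldsymbol x_{\ell,i-m}, \tag{3}
$$

where the series converges almost surely by Assumption 2. The classic strategy is started at time $-n$.

### B. Dimension of the Model

Under state $\theta'$, the network average $\sum_\ell\pi_\ell\boldsymbol x_{\ell,i}$ has mean $\mathsf m_{\theta'}$, where

$$
\mathsf m_{\theta'}(\theta)=D(\theta',\theta)-D(\theta',\theta_0). \tag{4}
$$

The *dimension* of the model is the dimension of the affine hull of these $H$ vectors. It equals that of the vectors $D(\theta',\cdot)$ modulo constants, so it does not depend on the reference $\theta_0$.

If agent $k$ uses an exponential family with $s_k$ sufficient statistics, then $\mathsf m_{\theta'}$ is an affine function of their means. The dimension is then at most $\sum_k s_k$, however large $H$ is. For example, it is at most $N$ for Bernoulli, Poisson or scalar Gaussian shift models.

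## III. Transient Analysis

At time $i=t/\delta$, the pre-change data carry total weight close to $e^{-t}$ in (3). We therefore introduce the path

$$
\mathsf m(t)=e^{-t}\mathsf m_{\theta_0}+(1-e^{-t})\mathsf m_{\theta_1},\quad t\ge0, \tag{5}
$$

with $\mathsf m(t)=\mathsf m_{\theta_0}$ for $t<0$. For $\theta\ne\theta'$, let

$$
u(\theta,\theta')=\max_{\vartheta\ne\theta}\frac{D(\theta',\theta)-D(\theta',\vartheta)}{D(\theta,\vartheta)}. \tag{6}
$$

This is the amount of evidence from $\theta$ needed to prevail after one unit of evidence from $\theta'$. Indeed, $\theta$ is the unique minimizer of $v\,\mathsf m_\theta+\mathsf m_{\theta'}$ exactly when $v>u(\theta,\theta')$, and it is not a minimizer when $v<u(\theta,\theta')$.

Taking $\vartheta=\theta'$ gives $u(\theta,\theta')\ge D(\theta',\theta)/D(\theta,\theta')$, and hence $u(\theta,\theta')u(\theta',\theta)\ge1$. Set

$$
t_{\rm out}=\log\Big(1+\frac1{u(\theta_0,\theta_1)}\Big),\quad
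t_{\rm in}=\log\big(1+u(\theta_1,\theta_0)\big),\quad
\tau(\theta_0,\theta_1)=t_{\rm in}-t_{\rm out}\ge0. \tag{7}
$$

**Theorem 1 (Duration of a detour).** *Let Assumptions 1–3 hold, and fix $T,\varepsilon>0$. Almost surely,*

$$
\max_k\max_{|i|\le T/\delta}\|\boldsymbol\lambda_{k,i}-\mathsf m(\delta i)\|\xrightarrow{\delta\to0}0. \tag{8}
$$

*Moreover, almost surely, for all sufficiently small $\delta$, all agents $k$ and all $t=\delta i\in[0,T]$,*

$$
\boxed{
\begin{aligned}
&\widehat{\boldsymbol\theta}_{k,i}=\theta_0 &&\text{if } t\le t_{\rm out}-\varepsilon,\\
&\widehat{\boldsymbol\theta}_{k,i}\notin\{\theta_0,\theta_1\} &&\text{if } t_{\rm out}+\varepsilon\le t\le t_{\rm in}-\varepsilon,\\
&\widehat{\boldsymbol\theta}_{k,i}=\theta_1 &&\text{if } t\ge t_{\rm in}+\varepsilon.
\end{aligned}}
\tag{9}
$$

*For the classic strategy, (9) holds for all sufficiently large $n$, with $t=\log(1+i/n)$.* $\blacksquare$

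The limit (8) is a law of large numbers, in line with the transient analysis of [2]. It shows that adaptation changes the clock but leaves the route unchanged. We say that a change has a *detour* when $\tau>0$. Under ASL, the detour lasts $(\tau+o(1))/\delta$ iterations.

Adding (7) for the two directions gives an identity for the round trip:

$$
\tau(\theta_0,\theta_1)+\tau(\theta_1,\theta_0)=\log\big[u(\theta_0,\theta_1)\,u(\theta_1,\theta_0)\big]. \tag{10}
$$

The product on the right is a cross-ratio of four collinear points: the two steady states, and the points where the segment between them leaves their decision regions.

**Remark 1 (A triangle inequality).** We have $\tau=0$ exactly when the product in (10) equals one. By (6), this happens if and only if

$$
\frac{D(\theta_0,\vartheta)}{D(\theta_0,\theta_1)}+\frac{D(\theta_1,\vartheta)}{D(\theta_1,\theta_0)}\ge1\quad\text{for all }\vartheta\in\Theta. \tag{11}
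$$

For symmetric $D$, this is the triangle inequality. For Gaussian shift models, it is the empty-ball condition that defines the Gabriel graph [11]. $\square$

## IV. Large-$H$ Analysis

We now let the designer choose the likelihoods, the number of agents and the combination matrix. Only the number of hypotheses and a bound on the dimension are prescribed.

**Theorem 2 (Long detours are unavoidable).** *For every $d\ge1$ there are constants $c_d>0$ and $C_d<\infty$ with the following property. In every model of dimension at most $d$ that satisfies Assumptions 2 and 3, at least $c_dH^2$ ordered pairs $(\theta_0,\theta_1)$ satisfy*

$$
\boxed{\tau(\theta_0,\theta_1)\ge\frac1d\log H-C_d.} \tag{12}
$$

*Conversely, for every $H\ge2$ and every primitive network of $d$ agents, there is a Gaussian model of dimension at most $d$ in which every ordered pair satisfies*

$$
\tau(\theta_0,\theta_1)\le t_{\rm in}<\frac1d\log H+\log2. \tag{13}
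$$

$\blacksquare$

The smallest achievable worst-case detour is therefore $\frac1d\log H+O_d(1)$. The smallest achievable worst-case adaptation time $t_{\rm in}$ has the same value. In particular, the number of hypotheses in a model without detours is bounded in terms of its dimension alone.

For the classic strategy, the pairs in (12) have detours of asymptotic length at least $n(e^{-C_d}H^{1/d}-1)$.

The lower bound follows from (10) and from Lemma 1 in Appendix A, which holds for arbitrary disjoint convex regions.

**Remark 2 (Relation to known geometry).** Let $P$ be the convex hull of the steady states, and let $u_{\max}$ be the largest value in (6). Each closed decision region contains a copy of $P$ scaled by $1/(1+u_{\max})$ and lying in $P$. Comparing volumes, as Danzer and Grünbaum did [10], gives $\max t_{\rm in}\ge\frac1d\log H$.

If $D$ is symmetric, then $u\geq1$ and $t_{\rm out}\le\log2$, so this argument produces one long detour. It also shows that a symmetric model without detours has $H\le2^d$. For general $D$ it says nothing about detours, since the agents might spend the whole delay on the old state.

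Counting adjacent regions does not help either. Already in $\mathbb R^3$, arbitrarily many Voronoi regions can pairwise share a facet [12]. $\square$

**Remark 3 (Other scores).** Suppose the log-likelihoods are replaced by any integrable scores for which the network mean under each state uniquely favors that state. Define $u$ by the threshold property stated after (6). The proofs of (9) and (12) then apply unchanged. This covers reweighted likelihoods, offsets and trained classifiers. With finite alphabets $\mathcal X_k$, all such designs have dimension at most $\sum_k(|\mathcal X_k|-1)$. $\square$

## V. Confirmed Decisions

Theorem 2 concerns decisions read from the current belief. An agent can avoid the obstruction by also using one of its past beliefs. As in [8], the idea is to keep pre-change data out of the identification step.

Fix $\eta>0$ smaller than $t_{\rm out}$ for every ordered pair, let $w=\lceil\eta/\delta\rceil$, and define

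$$
\boldsymbol\nu_{k,i}=\boldsymbol\lambda_{k,i}-(1-\delta)^w\boldsymbol\lambda_{k,i-w}. \tag{14}
$$

Call time $i$ *confirmed* for agent $k$ if $\widehat{\boldsymbol\theta}_{k,i}$ is also the unique minimizer of $\boldsymbol\nu_{k,i}$. The agent announces the decision taken at its latest confirmed time, or a fixed default if there is none. The test does not depend on the reference $\theta_0$ and needs no extra communication.

**Theorem 3 (Adaptation without detours).** *Let Assumptions 1–3 hold.*

*i) Fix $T>t_{\rm in}$. Almost surely, for all sufficiently small $\delta$, each agent's announcement changes exactly once during $0\le i\le T/\delta$. It passes from $\theta_0$ to $\theta_1$ at time $(t_{\rm in}+o(1))/\delta$.*

*ii) Let $p_k^{(\delta)}$ and $\widetilde p_k^{(\delta)}$ be the steady-state error probabilities of the decision and of the announcement. For all sufficiently small $\delta$,*

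$$
\boxed{\widetilde p_k^{(\delta)}\le4\delta^{-5}p_k^{(\delta)}+e^{-1/(2\delta^2)}.} \tag{15}
$$

$\blacksquare$

Whenever $p_k^{(\delta)}=e^{-(\Phi+o(1))/\delta}$, as established under the hypotheses of [2], the announcement has error exponent at least $\Phi$.

## VI. Illustrative Examples

### A. Symmetric Divergences

In the Gaussian example of Section I, $D(\theta,\theta')=(\theta-\theta')^2/2$ and $u(0,2)=u(2,0)=3$. Substitution in (7) gives the table.

The simulations in [1] use unit-scale Laplace densities $f_1,f_2,f_3$ with means $0.5,1,1.5$. The divergence at separation $s$ is $g(s)=s+e^{-s}-1$. If every agent uses $f_\theta$ under hypothesis $\theta$, then

$$
\tau(1,3)=\log\big(g(1)/g(0.5)-1\big)\approx0.90.
$$

In Table I of [1], however, each agent uses only two distinct densities. Each $D_k$ is then a pseudometric, so (11) holds for every pair. That experiment has no detours for any combination matrix.

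### B. Asymmetric Divergences

The last conclusion depends on symmetry. Take two Poisson agents with means $(2,2,1)$ and $(1,2,2)$ under ("*sunny*", "*cloudy*", "*rainy*"). Put $\alpha=2\log2-1$ and $\alpha'=1-\log2<\alpha$. For the change from "*sunny*" to "*rainy*", with $\vartheta$ equal to "*cloudy*", the left side of (11) is

$$
\frac{\pi_2\alpha'}{\pi_1\alpha+\pi_2\alpha'}+\frac{\pi_1\alpha'}{\pi_1\alpha'+\pi_2\alpha}<\pi_2+\pi_1=1.
$$

Here a detour occurs for every combination matrix.

## VII. Conclusion

The passage through "*cloudy*" seen in [1] survives adaptation. In fixed dimension, no choice of likelihoods or weights brings the worst detour below $\frac1d\log H-O_d(1)$, and Gaussian grids attain this value. A confirmation step removes the detours altogether.

The results take $\delta\to0$ for a fixed model. The constants in (12) come from Ramsey's theorem and have not been estimated. We do not know whether the exact bound $H\le2^d$ for models without detours extends to asymmetric divergences.

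## Appendix A: A Projective Packing Inequality

In this appendix, $i,j,k$ label convex sets. We write $|\cdot|$ for the volume of a set and $\#$ for cardinality.

**Lemma 1 (Many large cross-ratios).** *For every $d\ge1$ there is $c>0$ with the following property. Let $U_1,\dots,U_H$, $H\geq 2$, be pairwise disjoint open convex subsets of $\mathbb R^d$, and let $z_j\in U_j$. For $j\ne k$, put*

$$
u_{jk}=\inf\Big\{v>0:\ \frac{vz_j+z_k}{v+1}\in U_j\Big\}.
$$

*Then at least $cH^2$ ordered pairs satisfy $u_{jk}u_{kj}\ge cH^{2/d}$.*

Besides Ramsey's theorem and John's ellipsoid theorem, we use two facts.

**Fact 1 (Determinant inequality).** Write $\operatorname{Det}(x_0,\dots,x_d)=|\det(x_1-x_0,\dots,x_d-x_0)|$. For $p=(2d+2)/(2d+1)$ and nonnegative $g\in L^p(\mathbb R^d)$,

$$
\int\frac{g(x_0)\cdots g(x_d)}{\operatorname{Det}(x_0,\dots,x_d)^{1/2}}\,dx_0\cdots dx_d\le C\|g\|_p^{d+1},
$$

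where $C$ depends only on $d$. This goes back to Christ [13]. It is Theorem 1 of Gressman [14] for Lebesgue measure, with $k=d$, $\alpha=1$ and $\gamma=1/2$. If $\boldsymbol X_0,\dots,\boldsymbol X_d$ are i.i.d. with density $f$, the choice $g=f^{1/p}$ gives

$$
\mathbb E\Big[\Big(\operatorname{Det}(\boldsymbol X_0,\dots,\boldsymbol X_d)\prod_{i=0}^d f(\boldsymbol X_i)^{\frac1{d+1}}\Big)^{-1/2}\Big]\le C. \tag{16}
$$

**Fact 2 (Low rank).** If a square matrix $M$ of order $r^2+1$ has rank at most $r$ and nonzero diagonal entries, then for some $j\ne k$,

$$
|M_{jk}M_{kj}|\ge r^{-2}|M_{jj}M_{kk}|.
$$

Indeed, the matrix with entries $M_{jk}M_{kj}/(M_{jj}M_{kk})$ has unit diagonal and rank at most $r^2$. It is singular, so it cannot be strictly diagonally dominant. This is a quantitative form of the fooling-set argument in [15].

*Proof of Lemma 1.* Disjointness gives $u_{jk}u_{kj}\ge1$. Suppose the lemma fails for $c=1/n$, for every $n\ge2$. In the $n$th counterexample, put $\kappa^2=H^{2/d}/n$ and call a pair *long* if $u_{jk}u_{kj}\ge\kappa^2$. Not all pairs are long, so $\kappa>1$. Along this sequence,

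$$
H\to\infty,\qquad 1<\kappa=o(H^{1/d}),\qquad\text{there are }o(H^2)\text{ long pairs}. \tag{17}
$$

From now on $n$ is large, and $c,C$ denote positive constants that depend only on $d$ and may change between occurrences.

Steps 1 and 2 find projective coordinates in which many of the sets are not too thin. Step 3 selects many small sets that are well spread. Step 4 shows that they violate (16).

**Cones.** Put $r=d+1$, $y_j=(z_j,1)$ and $V_j=\{t(z,1):t>0,\ z\in U_j\}$. These are disjoint open convex cones in $\mathbb R^r$, and

$$
u_{jk}=\inf\{v>0:y_k+vy_j\in V_j\},\qquad y_k+u_{jk}y_j\in\overline V_j. \tag{18}
$$

Since $V_j$ is open, $u_{jk}$ is upper semicontinuous in the marked points. A sufficiently small perturbation therefore creates no new long pair. We may thus assume that any $r$ of the $y_j$ are linearly independent.

Set $u_{jj}=1$ and

$$
\rho_{jk}=\sqrt{u_{jk}/u_{kj}},\qquad\gamma(i,j,k)=\rho_{ij}\rho_{jk}\rho_{ki}.
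$$

Then $\rho_{jk}\rho_{kj}=1$, and $u_{jk}\le\kappa\rho_{jk}$ unless the pair is long. The number $\gamma$ is unchanged by cyclic permutations, is inverted by transpositions, and equals one if two indices coincide.

Replacing each $y_j$ by $y_j/w_j$, with $w_j>0$, multiplies both $u_{jk}$ and $\rho_{jk}$ by $w_j/w_k$. Such a rescaling changes neither $\gamma$ nor the long pairs.

Let $\Lambda=H^5$. Call an index set *balanced* if it contains no long pair and all its triples have $\gamma\in[1/\Lambda,\Lambda]$.

**Step 1: There is $R=R(d)$ such that every $R$-set without long pairs contains a balanced $(r+1)$-set.**

Let $q=r^2+1$ and $s=q^2+1$. Color each increasing triple according to whether $\gamma<1/\Lambda$, $\gamma>\Lambda$, or neither. For suitable $R$, Ramsey's theorem gives a monochromatic $s$-set. It suffices to exclude the first two colors, which are exchanged by reversing the order. So suppose, after relabeling, that

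$$
\gamma(i,j,k)<1/\Lambda\qquad(1\le i<j<k\le s). \tag{19}
$$

For $j<s$, choose a linear functional $h_j$ that is positive on $V_j$ and negative on $V_{j+1}$, with $h_j(y_j)=1$. Applying it to the vectors in (18) gives

$$
-u_{jk}\le h_j(y_k)\le-u_{j+1,k}\,h_j(y_{j+1})\le u_{j,j+1}u_{j+1,k}\le\kappa^2\gamma(j,j+1,k)\rho_{jk}.
$$

By (19) and cyclic invariance, $\gamma(j,j+1,k)\le1$ for every $k\le s$. Hence the matrix $M_{jk}=h_j(y_k)$, $j,k\le q^2$, satisfies

$$
\operatorname{rank}M\le r,\qquad M_{jj}=1,\qquad|M_{jk}|\le\kappa^2\rho_{jk}. \tag{20}
$$

Split $1,\dots,q^2$ into $q$ consecutive blocks of size $q$. By Fact 2, block $a$ contains indices $k_a<j_a$ with $|M_{j_ak_a}M_{k_aj_a}|\ge r^{-2}$. By (20),

$$
|M_{j_ak_a}|\ge r^{-2}\kappa^{-2}\rho_{j_ak_a}. \tag{21}
$$

Now apply Fact 2 to the $q\times q$ matrix $[M_{j_ak_b}]$. Using (20) and (21), we obtain $a<b$ with

$$
\kappa^4\rho_{j_ak_b}\rho_{j_bk_a}\ge r^{-6}\kappa^{-4}\rho_{j_ak_a}\rho_{j_bk_b}.
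$$

Since $k_a<j_a<k_b<j_b$, it follows that

$$
r^{-6}\kappa^{-8}\le\rho_{k_aj_a}\rho_{j_ak_b}\rho_{k_bj_b}\rho_{j_bk_a}=\gamma(k_a,j_a,k_b)\,\gamma(k_a,k_b,j_b)<H^{-10}.
$$

This is impossible for large $H$, because $\kappa\le H$.

**Step 2: In suitable coordinates, $cH$ of the sets contain cubes of side $H^{-17}$.**

By (17), all but a fraction $o(1)$ of the $R$-sets contain no long pair. Step 1 and double counting show that a fraction at least $c$ of the $(r+1)$-sets are balanced.

For each balanced $(r+1)$-set $B$, take a nontrivial relation $\sum_{k\in B}b_ky_k=0$. Fix $e\in B$, and choose $j\in B$ maximizing $|b_j|\rho_{ej}$. Solving for $y_j$ gives

$$
y_j=\sum_{k\in B\setminus\{j\}}\alpha_{kj}y_k,\qquad
|\alpha_{kj}|\le\rho_{ke}\rho_{ej}=\gamma(k,e,j)\rho_{kj}\le\Lambda\rho_{kj}. \tag{22}
$$

The bound $|\alpha_{kj}|\le\Lambda\rho_{kj}$ is preserved by rescaling, which multiplies both sides by $w_k/w_j$.

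By the pigeonhole principle, one $r$-set $Q$ occurs as $B\setminus\{j\}$ for at least $cH$ indices $j$. Call this set of indices $J_0$. Fix $e\in Q$ and rescale with $w_k=\rho_{ek}$. For $k\in Q$ and $j\in J_0$, the new $\rho_{kj}$ equals $\gamma(e,k,j)\in[1/\Lambda,\Lambda]$. Thus

$$
|\alpha_{kj}|\le\Lambda^2,\qquad u_{jk}\le\kappa\Lambda.
$$

Use $\{y_k:k\in Q\}$ as the coordinate basis, so that $\|y_j\|_\infty\le\Lambda^2$ for $j\in J_0$. Rescale each such $y_j$ to have $\|y_j\|_\infty=1$. We then have $u_{jk}\le\kappa\Lambda^3\le H^{16}$ for $k\in Q$.

One of the $2r$ facets of $[-1,1]^r$ contains at least $cH$ of these vectors. Let $J$ be their index set, $\Pi$ the hyperplane of that facet, and $Q'\subset Q$ its $d$ free coordinates. For $j\in J$ and $0\le v_k\le H^{-17}$,

$$
y_j+\sum_{k\in Q'}v_ky_k=\Big(1-\sum_{k\in Q'}v_ku_{jk}\Big)y_j+\sum_{k\in Q'}v_k(y_k+u_{jk}y_j)\in V_j,
$$

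by (18) and because the first coefficient is positive.

Identify $\Pi$ with $\mathbb R^d$. For $j\in J$, rename $y_j$ as $z_j$ and $V_j\cap\Pi$ as $U_j$. These sets are again disjoint, open and convex, and the long pairs within $J$ are unchanged. With $E=[0,H^{-17}]^d$, we have

$$
\#J\ge cH,\qquad z_j\in[-1,1]^d,\qquad z_j+E\subset U_j. \tag{23}
$$

**Step 3: Selecting small, well-spread sets.**

We use a maximization of the kind found in Wolff's two-ends argument [16]. For nonempty $S\subset J$, let

$$
P(S)=\operatorname{conv}\{z_j:j\in S\}+E.
$$

By (23), $H^{-17d}\le|P(S)|\le3^d$. Put $\epsilon=1/(8d^2)$ and $b=\log10/(\epsilon\log H)$. Choose $S$ maximizing $\#S/|P(S)|^b$. Comparison with $J$ gives

$$
\#S\ge H^{-18db}\,\#J=10^{-18d/\epsilon}\,\#J\ge cH.
$$

Comparison with any $S'\subset S$ such that $\#S'\ge\#S/10$ gives $|P(S')|\ge H^{-\epsilon}|P(S)|$.

By John's theorem, after an invertible linear map, $P=P(S)$ contains a unit ball and lies in a ball of radius $d$. We apply this map to all points and sets, including $E$. It leaves the $u_{jk}$ unchanged.

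A convex subset of $P$ with volume $v$ contains a ball of radius $cv$. Indeed, the semiaxes of its John ellipsoid are at most $d$ and have product at least $cv$. Therefore, for $S'\subset S$,

$$
\#S'\ge\#S/10\quad\Longrightarrow\quad P(S')\text{ contains a ball of radius }cH^{-\epsilon}. \tag{24}
$$

For $j\in S$, let $Y_j=\overline U_j\cap P$. These convex bodies have disjoint interiors, and

$$
z_j+E\subset Y_j,\qquad z_j+\frac{z_k-z_j}{1+v}\in Y_j\quad(k\in S,\ v\ge u_{jk}). \tag{25}
$$

Let $S_j=\{k\in S\setminus\{j\}:u_{jk}\le\kappa\}$. A pair that is not long has $\min(u_{jk},u_{kj})\le\kappa$, so

$$
\sum_{j\in S}\#S_j\ge\big(\tfrac12-o(1)\big)(\#S)^2.
$$

Since $\frac13+\frac1{10}<\frac12$, at least $\#S/3$ indices $j$ satisfy $\#S_j\ge\#S/10$.

For such $j$, (25) shows that $Y_j$ contains both

$$
z_j+\frac{\operatorname{conv}\{z_k:k\in S_j\}-z_j}{1+\kappa}
\qquad\text{and}\qquad z_j+\frac E{1+\kappa}.
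$$

It contains their Minkowski average, which is a translate of $P(S_j)/(2+2\kappa)$. By (24), it contains a ball of radius $cH^{-\epsilon-1/d}$. Taking the convex hull of this ball with a point of $Y_j$ farthest from its center gives

$$
|Y_j|\ge c\operatorname{diam}(Y_j)\,H^{-(d-1)(\epsilon+1/d)}.
$$

Put $\Delta=H^{-1/(2d)}$. Since $\sum_j|Y_j|\le|P|\le C$, at most $CH^{1-3/(8d)}=o(H)$ of these indices have $\operatorname{diam}(Y_j)>\Delta$. Consequently,

$$
G=\{j\in S:\operatorname{diam}(Y_j)\le\Delta\}\quad\text{satisfies}\quad\#G\ge\#S/5\ge cH. \tag{26}
$$

In particular, $\operatorname{diam}(E)\le\Delta$.

We also have the following non-concentration property:

$$
\text{at most half of the }z_j,\ j\in G,\text{ lie within }H^{-2\epsilon}\text{ of any given hyperplane.} \tag{27}
$$

Otherwise those indices would form a set $S'$ with $\#S'\ge\#S/10$, while $P(S')$ would lie in a slab of width $2H^{-2\epsilon}+\Delta=o(H^{-\epsilon})$. This contradicts (24).

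**Step 4: A random simplex.**

Draw $j_0,\dots,j_d$ independently and uniformly from $G$. Then draw $\boldsymbol X_i$ uniformly from $Y_{j_i}$, independently for each $i$. The $\boldsymbol X_i$ are i.i.d. with density

$$
f=\frac1{\#G}\sum_{j\in G}\frac{\mathbf 1_{Y_j}}{|Y_j|},
$$

and $f(\boldsymbol X_i)=1/(\#G\,|Y_{j_i}|)$ almost surely.

Let $\mathcal E$ be the event that the tuple contains no long pair and that each $z_{j_i}$, $i\ge1$, is farther than $H^{-2\epsilon}$ from the affine hull of its predecessors. By (17), (26) and (27), $\mathbb P(\mathcal E)\ge2^{-d}-o(1)$.

On $\mathcal E$,

$$
Z\triangleq\operatorname{Det}(z_{j_0},\dots,z_{j_d})\ge H^{-2d\epsilon}=H^{-1/(4d)}.
$$

Moving each vertex by at most $\Delta$ within $P$ changes the determinant by at most $C\Delta=o(Z)$. Hence $\operatorname{Det}(\boldsymbol X_0,\dots,\boldsymbol X_d)\le2Z$.

For distinct $j,k$ in the tuple, (25) and (26) give $1+u_{jk}\ge H^{-2\epsilon}/\Delta\ge2$, so $1+u_{jk}\le2u_{jk}$. Also, $Y_j$ contains the simplex with vertices $z_j$ and $z_j+(z_k-z_j)/(1+u_{jk})$, where $k$ runs over the other $d$ indices. Thus

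$$
|Y_j|\ge\frac Z{d!}\prod_{k\ne j}\frac1{2u_{jk}}.
$$

Multiply over the tuple, and pair $u_{jk}$ with $u_{kj}$. Since no pair is long,

$$
\prod_{i=0}^d|Y_{j_i}|^{\frac1{d+1}}\ge\frac Z{d!\,(2\kappa)^d}.
$$

On $\mathcal E$, we conclude from (17) that

$$
\operatorname{Det}(\boldsymbol X_0,\dots,\boldsymbol X_d)\prod_{i=0}^df(\boldsymbol X_i)^{\frac1{d+1}}\le\frac{2\,d!\,(2\kappa)^d}{\#G}\le\frac{C\kappa^d}H\longrightarrow0.
$$

Since $\mathbb P(\mathcal E)$ stays bounded away from zero, the expectation in (16) tends to infinity. This contradiction proves the lemma. $\blacksquare$

## Appendix B: Proofs of the Theorems

### A. Proof of Theorem 1

Let $\boldsymbol S_j$, $j\in\mathbb Z$, be defined by $\boldsymbol S_0=0$ and

$$
\boldsymbol S_j-\boldsymbol S_{j-1}=\sum_\ell\pi_\ell(\boldsymbol x_{\ell,j}-\mathbb E\boldsymbol x_{\ell,j}).
$$

Apply the strong law of large numbers on each side of the origin. Almost surely, for every $\sigma>0$ there is a finite $K$ such that

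$$
\|\boldsymbol S_j\|+\sum_\ell\|\boldsymbol x_{\ell,j}\|\le K+\sigma|j|\qquad\text{for all }j. \tag{28}
$$

Let $|i|\le T/\delta$. Replacing $[A^{m+1}]_{\ell k}$ by $\pi_\ell$ in (3) causes an error of at most

$$
C\delta\sum_{m\ge0}\beta^m(K+\sigma|i|+\sigma m)\le C'(\delta K+\sigma T+\delta\sigma).
$$

By summation by parts, the centered part of the remaining series is

$$
\delta\boldsymbol S_i-\delta^2\sum_{m\ge0}(1-\delta)^m\boldsymbol S_{i-m-1}.
$$

Its norm is at most $2\delta K+\sigma(2T+1)$. The mean of the series is $\mathsf m_{\theta_0}$ for $i\le0$, and $(1-\delta)^i\mathsf m_{\theta_0}+(1-(1-\delta)^i)\mathsf m_{\theta_1}$ for $i>0$. Letting $\delta\to0$ and then $\sigma\to0$ proves (8).

For the classic strategy, (28) similarly gives

$$
\boldsymbol\lambda_{k,i}=n\,\mathsf m_{\theta_0}+i\,\mathsf m_{\theta_1}+\boldsymbol S_i-\boldsymbol S_{-n}+o(n)
=(n+i)\big[\mathsf m(\log(1+i/n))+o(1)\big],
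$$

uniformly for $0\le i\le(e^T-1)n$.

In (5), the ratio of new to old evidence is $e^t-1$. By the threshold property of $u$, the hypothesis $\theta_0$ is the unique minimizer of $\mathsf m(t)$ for $t<t_{\rm out}$ and is not a minimizer for $t>t_{\rm out}$. Likewise, $\theta_1$ is not a minimizer for $t<t_{\rm in}$ and is the unique minimizer for $t>t_{\rm in}$. Each of these four statements holds with a uniform margin on compact subsets of its range. Uniform convergence transfers them to the decisions, which proves (9). $\blacksquare$

### B. Proof of Theorem 2

For the lower bound it suffices to treat dimension exactly $d$, and then take the worst constants over dimensions $1,\dots,d$.

In the affine hull of the vectors (4), let $U_\theta$ be the set of vectors whose unique minimizer is $\theta$. These sets are disjoint, relatively open and convex. By Assumption 3, $\mathsf m_\theta\in U_\theta$. With these marked points, the numbers in Lemma 1 are exactly those in (6).

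Lemma 1 and (10) give at least $cH^2/2$ unordered pairs with

$$
\tau(\theta_0,\theta_1)+\tau(\theta_1,\theta_0)\ge\frac2d\log H+\log c.
$$

For each pair, one direction accounts for at least half of the sum. This proves (12).

For the converse, let $M=\lceil H^{1/d}\rceil$, and take $\Theta$ to be any $H$ points of $\{1,\dots,M\}^d$. Under $\theta$, agent $\ell$ observes a unit-variance Gaussian whose mean is the coordinate $\theta^{(\ell)}$. The dimension is at most $d$, and

$$
D(\theta',\theta)-D(\theta',\vartheta)=\frac12\sum_\ell\pi_\ell\big(\vartheta^{(\ell)}-\theta^{(\ell)}\big)\big(2\theta'^{(\ell)}-\theta^{(\ell)}-\vartheta^{(\ell)}\big).
$$

Whenever the first bracket is nonzero, the second has absolute value at most $2M-3$. The first is an integer, so its absolute value is at most its square. The right side is therefore at most $(2M-3)D(\theta,\vartheta)$. Hence $u\le2M-3$, and

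$$
t_{\rm in}\le\log(2M-2)<\log(2H^{1/d}).\qquad\blacksquare
$$

### C. Proof of Theorem 3

*i)* By (8), $\boldsymbol\nu_{k,i}$ is uniformly approximated, for bounded $t=\delta i$, by $\mathsf m(t)-e^{-\eta}\mathsf m(t-\eta)$. This vector equals $(1-e^{-\eta})\mathsf m_{\theta_0}$ for $t\le0$ and $(1-e^{-\eta})\mathsf m_{\theta_1}$ for $t\ge\eta$.

For small $\delta$, time $0$ therefore confirms $\theta_0$. On $0\le t\le\eta$, the decision remains $\theta_0$, because $\eta<t_{\rm out}$. On $\eta\le t\le T$, a time is confirmed exactly when the decision is $\theta_1$. By the last paragraph of the proof of Theorem 1, this first happens at $t=t_{\rm in}+o(1)$. No other hypothesis is confirmed afterwards.

*ii)* Let $\theta_0$ be in force at all times. Put $B=\lceil\delta^{-3}\rceil$ and $J=\lceil\delta^{-2}\rceil$. The announcement at time $0$ is correct if both of the following hold:

- All decisions at times $-JB<i\le0$ are correct.
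- For some $0\le j<J$, the unique minimizer of $\boldsymbol\nu_{k,-jB}$ is $\theta_0$.

By stationarity, the first condition fails with probability at most $JB\,p_k^{(\delta)}\le4\delta^{-5}p_k^{(\delta)}$.

Expand $\boldsymbol\nu_{k,-jB}$ using (3) and (14). Let $\boldsymbol\nu'_j$ consist of the terms with data times in $(-(j+1)B,-jB]$. These vectors are i.i.d., and

$$
\mathbb E\|\boldsymbol\nu_{k,-jB}-\boldsymbol\nu'_j\|\le C(1-\delta)^B\le Ce^{-1/\delta^2}. \tag{29}
$$

Choose $\sigma>0$ so that every vector within $2\sigma$ of $(1-e^{-\eta})\mathsf m_{\theta_0}$ has unique minimizer $\theta_0$. By (8) and (29), for small $\delta$ each $\boldsymbol\nu'_j$ is within $\sigma$ of that vector with probability at least $1/2$.

Independence and Markov's inequality now bound the probability that the second condition fails by

$$
2^{-J}+CJ\sigma^{-1}e^{-1/\delta^2}.
$$

This is at most $e^{-1/(2\delta^2)}$ for small $\delta$, which proves (15). $\blacksquare$
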